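\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Clustering Consistency\\
for the Quasi-Bernoulli Stick-Breaking Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite mixture models are convenient for clustering, but their posteriors can overstate the number of clusters. Zeng, Miller and Duan corrected this with the quasi-Bernoulli stick-breaking process, which occasionally shrinks the unused part of the stick by a factor $\epsilon$. They proved almost sure posterior consistency for the number of clusters when $\epsilon=o(1/n^{2+r})$, where $n$ is the sample size and $r\ge 0$ grows with the concentration parameter. Their proof rests on exact formulas for the distribution of the random partition. In this article, we give a short proof that computes no partition probabilities. An elementary inequality between the weights bounds the effect of the shrunken components, at all large sample sizes, by one fixed process. Its likelihood ratio against the finite mixture model is almost surely bounded, and consistency follows. The argument also gives a stronger theorem: the component densities need not be continuous, and $\epsilon=o(1/(n\log^2 n))$ suffices for every concentration parameter.
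\end{abstract}

\section{Introduction}

In model-based clustering, the observations $y_{1:n}=(y_1,\ldots,y_n)$ are treated as draws from a mixture,
\[
y_i \stackrel{iid}{\sim} \sum_{k} w_k\,\mathcal F(\theta_k),
\]
and observations that come from the same component form a cluster. Stick-breaking priors \citep{sethuraman1994,ishwaran2001} supply infinitely many weights $w_k$, so the number of clusters can be left to the posterior. On data from a finite mixture, however, the Dirichlet and Pitman--Yor processes with fixed parameters do not recover this number consistently \citep{miller2014}. For the Dirichlet process, \citet{ascolani2026} shows that the posterior count can grow logarithmically with $n$, while \citet{ascolani2023} obtain consistency for certain component families through a prior on the concentration parameter.

\citet{zeng2023} gave a remedy for general identifiable families. At each break of their quasi-Bernoulli process, the leftover stick is multiplied by a small number $\epsilon$ with a fixed probability. Their main result (Theorem~4) is that the posterior of the number of clusters is almost surely consistent, for prior-almost every finite mixture, if $\epsilon(n)=o(1/n^{2+r})$. Here $r=\lceil\alpha\rceil-1$, and $\alpha$ is the concentration parameter. They first treat the finite mixture model $\epsilon=0$, starting from the application of Doob's theorem \citep{doob1949} by \citet{nobile1994}. They then reach $\epsilon>0$ by deriving and comparing two partition distributions. \citet{miller2023} has streamlined Nobile's result, but we know of no other proof for $\epsilon>0$.

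We keep the plan of reducing to $\epsilon=0$ and change the way it is carried out. The obstacle to a direct martingale argument is that the prior varies with $n$. To remove it, we use an auxiliary process in which the $i$th observation is contaminated with probability about $1/i^2$. This process does not vary with $n$, and yet, up to a factor of order $n^2\epsilon$, it dominates every assignment of the data that uses a shrunken component. The only outside results needed are the strong law of large numbers, the existence of regular conditional distributions, and L\'evy's upward theorem.

\section{Quasi-Bernoulli Stick-Breaking Process}

This section sets up the model and states three lemmas, followed by the consistency theorem. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Prior Construction}

As usual for results of Doob's type, the sample space $\mathcal Y$ and the parameter space $\Theta$ are Borel subsets of complete separable metric spaces. Each $\mathcal F(\theta)$ has a density $f_\theta(y)$, measurable in $(\theta,y)$, with respect to a common $\sigma$-finite measure.

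It is helpful to build the priors for all values of $\epsilon$ from the same random variables. Fix $\tilde p\in(0,1)$, $\alpha>0$ and a probability measure $\mathcal G$ on $\Theta$. For $k=1,2,\ldots$, draw independently
\[
z_k\sim\text{Bernoulli}(\tilde p),\qquad \beta_k\sim\text{Beta}(\alpha,1),\qquad \theta_k\sim\mathcal G,
\]
and let $\E$ denote expectation over $(z,\beta,\theta)$. For $\epsilon\in[0,1)$, the quasi-Bernoulli weights are
\begin{equation}\label{eq:weights}
w_k(\epsilon)=\bigl(1-b_k(\epsilon)\beta_k\bigr)\prod_{l<k}b_l(\epsilon)\beta_l,
\qquad
b_k(\epsilon)=\begin{cases}1,& z_k=1,\\ \epsilon,& z_k=0.\end{cases}
\end{equation}
Given these, the labels $c_1,c_2,\ldots$ are drawn independently from $w(\epsilon)$, and then $y_i\sim\mathcal F(\theta_{c_i})$ independently. The joint density of the labels and the data is therefore
\[
p_\epsilon(c_{1:n},y_{1:n})=\E\prod_{i=1}^n w_{c_i}(\epsilon)f_{\theta_{c_i}}(y_i).
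\]
Summing over $c_{1:n}$ gives the marginal density $p_\epsilon(y_{1:n})$. A set $A$ of label vectors has posterior probability $p_\epsilon(A\mid y_{1:n})=\sum_{c_{1:n}\in A}p_\epsilon(c_{1:n},y_{1:n})/p_\epsilon(y_{1:n})$. The number of clusters $T_n$ is the number of distinct values among $c_1,\ldots,c_n$.

Put $K=\min\{k:z_k=0\}$, which is almost surely finite. The weight $w_k(0)$ is positive for $k\le K$ and zero for $k>K$, so the model with $\epsilon=0$ is a finite mixture with parameter
\begin{equation}\label{eq:phi}
\phi=\bigl(K,w_1(0),\ldots,w_K(0),\theta_1,\ldots,\theta_K\bigr).
\end{equation}
We write $\PP$ for the joint law of $(z,\beta,\theta,c_{1:\infty},y_{1:\infty})$ in this model.

\subsection{Domination by a Fixed Process}\label{sec:domination}

Fix a sequence satisfying
\begin{equation}\label{eq:a}
1\ge a_1\ge a_2\ge\cdots>0,\qquad \sum_{i=1}^\infty a_i<\infty,
\end{equation}
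and let $C=\prod_{i=1}^\infty(1+a_i)<\infty$. For the theorem of \citet{zeng2023}, the choice $a_i=1/i^2$ is enough.

The auxiliary process is generated like the model above, except that the $i$th label is drawn from its own weights,
\[
u_{i,k}=\frac{w_k(0)+a_i\,w_k(1/2)}{1+a_i},\qquad k=1,2,\ldots.
\]
Let $\QQ$ be the resulting law of $y_{1:\infty}$. Under $\QQ$, the first $n$ observations have density
\[
q(y_{1:n})=\sum_{c_{1:n}}\E\prod_{i=1}^n u_{i,c_i}f_{\theta_{c_i}}(y_i).
\]

\begin{lemma}[Posterior comparison]\label{lem:compare}
Suppose $0\le\epsilon\le a_n/4$, $0<p_0(y_{1:n})<\infty$ and $q(y_{1:n})<\infty$. Then $0<p_\epsilon(y_{1:n})<\infty$, and every set $A$ of label vectors satisfies
\[
p_\epsilon(A\mid y_{1:n})\le\frac{1}{(1-\epsilon)^n}
\left\{p_0(A\mid y_{1:n})+\frac{4C\epsilon}{a_n}\,\frac{q(y_{1:n})}{p_0(y_{1:n})}\right\}.
\]
\end{lemma}

The first term in braces accounts for assignments that stay within the first $K$ components, and the second for all the others. The likelihood ratio in the second term compares two fixed laws, neither of which involves $\epsilon$. It is therefore controlled by the maximal inequality of \citet{ville1939}, whose proof we include.

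\begin{lemma}\label{lem:ville}
Almost surely under $\PP$,
\begin{equation}\label{eq:bounded}
0<p_0(y_{1:n})<\infty\ \text{ for all } n,
\qquad\text{and}\qquad
R:=\sup_{n}\frac{q(y_{1:n})}{p_0(y_{1:n})}<\infty.
\end{equation}
\end{lemma}

\subsection{Consistency for the Number of Clusters}

Let $\Omega$ be the space of finite mixture parameters $(k,w_{1:k},\theta_{1:k})$, with $k\ge1$ and positive weights that sum to one. For such a parameter $\phi$, write $P_\phi=\sum_{l\le k}w_l\mathcal F(\theta_l)$. Let $\Omega'\subset\Omega$ consist of the parameters whose $\theta_l$ are distinct, and let $\Pi_0$ be the law of \eqref{eq:phi}. We use two of the assumptions of \citet{zeng2023}:
\begin{itemize}
\item[(A1)] If $\phi,\psi\in\Omega'$ and $P_\phi=P_\psi$, then $\phi$ and $\psi$ differ only in the order of their components.
\item[(A2)] $\Pi_0(\Omega')=1$.
\end{itemize}
To match their statement, let $\eta:\Omega\to\Omega'$ be their measurable identifying map, and let $\Pi_0'$ be the image of $\Pi_0$ under $\eta$. All we use about $\eta$ is that on $\Omega'$ it only reorders the components.

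We begin with $\epsilon=0$.

\begin{lemma}\label{lem:zero}
Under (A1) and (A2), for every $k\ge1$ we have $p_0(T_n=k\mid y_{1:n})\to1$, $\PP$-almost surely on the event $\{K=k\}$.
\end{lemma}

The reason is that the infinite data sequence determines $K$, while under $\PP$ each of the $K$ components is eventually occupied. The first observation is the one behind Doob's theorem, as used for mixtures by \citet{nobile1994} and \citet{miller2023}. The two are combined by a standard device for conditioning events that change with $n$; compare \citet[Theorem~2]{blackwell1962}.

The three lemmas together give the main result.

\begin{theorem}[Posterior consistency]\label{thm:main}
Assume (A1) and (A2), and fix a sequence $(a_n)$ as in \eqref{eq:a}. There is a set $\Omega_0'\subset\Omega'$ with $\Pi_0'(\Omega_0')=1$ that has the following property. If $\phi_0\in\Omega_0'$ has $k_0$ components and $y_1,y_2,\ldots\stackrel{iid}{\sim}P_{\phi_0}$, then for every sequence $\epsilon(n)\in[0,1)$ with $\epsilon(n)=o(a_n)$,
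\[
p_{\epsilon(n)}(T_n=k_0\mid y_{1:n})\xrightarrow[n\to\infty]{}1\qquad\mathrm{a.s.}[P_{\phi_0}].
\]
\end{theorem}

Since $r\ge0$, the case $a_n=1/n^2$ contains Theorem~4 of \citet{zeng2023} for every $\alpha>0$, with one set $\Omega_0'$ serving all sequences $\epsilon(n)$. Their assumption that $f_\theta$ is continuous at the true component parameters is not needed. The case $a_n=1/(n\log^2(n+2))$ gives the rate in the abstract, and confirms their expectation that the exponent $2+r$ could be lowered.

\subsection{Comparison with the Proof by Partition Probabilities}

The original proof evaluates the partition probability function twice, for $\epsilon>0$ and for $\epsilon=0$, each time as a sum over all orderings of the clusters. It bounds the ratio of the two sums in both directions through estimates of incomplete Beta functions and ratios of Gamma functions, which is where $r$ enters. Lemmas~\ref{lem:compare} and~\ref{lem:ville} replace all of these steps. At $\epsilon=0$, the original proof combines Nobile's theorem with a weak convergence argument to show that no component stays empty, which is where continuity enters. Lemma~\ref{lem:zero} replaces both.

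The longer calculation does yield information beyond the consistency theorem. It gives explicit partition probabilities, and it compares the two posteriors uniformly over data sets, whereas our bound depends on the data through $R$.

One might try to shorten the argument further with a total variation bound between the model and its truncation, in the manner of \citet{ishwaran2001}. That bound is of order $n\epsilon(n)$, so the Borel--Cantelli lemma would require $\sum_n n\epsilon(n)<\infty$. This excludes $\epsilon(n)=1/(n^2\log n)$, which the original theorem allows when $\alpha\le1$. The fixed process $\QQ$ avoids this summation.

\section{Discussion}

We have derived the consistency of the quasi-Bernoulli mixture from a pointwise inequality between its weights. The Beta and Bernoulli distributions play almost no part. The proofs apply unchanged to any fixed joint law of $(z,\beta,\theta)$ that satisfies (A2) and under which, almost surely, every $\beta_k$ lies in $(0,1)$ and infinitely many $z_k$ vanish. In particular, they cover hyper-priors on $\alpha$ and $\tilde p$.

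Two limitations remain. As in the original theorem, the guarantee excludes an unspecified set of prior probability zero. Also, our argument needs $\sum_i a_i<\infty$ in order to keep $C$ finite, so it does not decide whether $\epsilon(n)=o(1/n)$ alone gives almost sure consistency.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:compare}]
We first read off from \eqref{eq:weights} that, since $\epsilon\le1/2$,
\begin{align}
(1-\epsilon)\,w_k(0)\le w_k(\epsilon)&\le w_k(0) &&\text{for } k\le K,\label{eq:head}\\
0=w_k(0)\le w_k(\epsilon)&\le4\epsilon\,w_k(1/2) &&\text{for } k>K.\label{eq:tail}
\end{align}
For \eqref{eq:head}, note that $w_k(\epsilon)=w_k(0)$ when $k<K$, and $w_K(\epsilon)=(1-\epsilon\beta_K)w_K(0)$. For \eqref{eq:tail}, compare $w_k(\epsilon)$ with $w_k(1/2)$ factor by factor. We have $b_K(\epsilon)=2\epsilon\,b_K(1/2)$, and $b_l(\epsilon)\le b_l(1/2)$ for the other $l<k$. Finally, $1-b_k(\epsilon)\beta_k\le2(1-b_k(1/2)\beta_k)$, because the two factors being compared are equal if $z_k=1$, and both lie in $[1/2,1]$ if $z_k=0$.

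Put $\rho=4\epsilon/a_n\le1$. We claim that for every $c_{1:n}$,
\begin{equation}\label{eq:key}
(1-\epsilon)^n\prod_{i=1}^n w_{c_i}(0)\;\le\;\prod_{i=1}^n w_{c_i}(\epsilon)\;\le\;\prod_{i=1}^n w_{c_i}(0)+\rho\,C\prod_{i=1}^n u_{i,c_i}.
\end{equation}
The lower bound is immediate from \eqref{eq:head} and \eqref{eq:tail}, and so is the upper bound if all $c_i\le K$. Otherwise, since $4\epsilon=\rho a_n\le\rho a_i$ for $i\le n$, the same two inequalities give
\[
w_{c_i}(\epsilon)\le
\begin{cases}
(1+a_i)\,u_{i,c_i},& c_i\le K,\\
\rho\,(1+a_i)\,u_{i,c_i},& c_i>K.
\end{cases}
\]
The second case occurs at least once and $\rho\le1$, so multiplying over $i$ proves \eqref{eq:key}.

Now multiply \eqref{eq:key} by $\prod_{i}f_{\theta_{c_i}}(y_i)$, apply $\E$, and sum over label vectors to get
\[
p_\epsilon(y_{1:n})\ge(1-\epsilon)^n p_0(y_{1:n}),
\qquad
\sum_{c_{1:n}\in A}p_\epsilon(c_{1:n},y_{1:n})\le\sum_{c_{1:n}\in A}p_0(c_{1:n},y_{1:n})+\rho\,C\,q(y_{1:n}).
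\]
These show that $p_\epsilon(y_{1:n})$ is positive and, on taking $A$ to be everything, finite. Dividing the second inequality by the first completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ville}]
The first assertion holds because $p_0(y_{1:n})$ is the density of $y_{1:n}$ under $\PP$. For $\lambda>0$, let $B_n$ be the event that $n$ is the first index with $q(y_{1:n})>\lambda\,p_0(y_{1:n})$. This event depends only on $y_{1:n}$, so integrating the inequality over it gives $\PP(B_n)\le\QQ(B_n)/\lambda$. The $B_n$ are disjoint, hence $\PP(R>\lambda)=\sum_n\PP(B_n)\le1/\lambda$. Let $\lambda\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:zero}]
Let $\mathcal B$ be a countable algebra generating the Borel sets of $\mathcal Y$, and define
\[
S(y_{1:\infty})=\Bigl\{\psi\in\Omega' : \frac1n\sum_{i=1}^n\one(y_i\in B)\to P_\psi(B)\text{ for all }B\in\mathcal B\Bigr\}.
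\]
Membership in this set is a measurable condition on $(\psi,y_{1:\infty})$. All its members have the same mixture distribution, and so by (A1) the same number of components. By (A2) and the strong law of large numbers, $\phi\in S(y_{1:\infty})$ almost surely under $\PP$. Hence, almost surely, the regular conditional distribution of $\phi$ given $y_{1:\infty}$ is carried by $S(y_{1:\infty})$, a set whose members all have $K$ components. That is,
\[
\PP(K=k\mid y_{1:\infty})=\one(K=k)\qquad\text{a.s.}
\]

Under $\PP$ and given $\phi$, the labels are independent draws from $\{1,\ldots,K\}$ with positive weights. So $T_n$ increases to $K$ almost surely, and up to null sets the events $D_m=\{T_m=K=k\}$ increase to $\{K=k\}$, with $D_m\subset\{T_n=k\}$ for all $n\ge m$. L\'evy's upward theorem \citep[Section~4.6]{durrett2019} states that $\PP(D\mid y_{1:n})\to\PP(D\mid y_{1:\infty})$ almost surely for each fixed event $D$. Therefore, almost surely,
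\[
\liminf_{n\to\infty}p_0(T_n=k\mid y_{1:n})\ge\sup_m\PP(D_m\mid y_{1:\infty})=\PP(K=k\mid y_{1:\infty})=\one(K=k).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $G_k$ be the measurable set of data sequences for which \eqref{eq:bounded} holds and $p_0(T_n=k\mid y_{1:n})\to1$. By Lemmas~\ref{lem:ville} and~\ref{lem:zero}, $\PP(y_{1:\infty}\in G_K)=1$. Given $\phi$, the data have the product law $P_\phi^\infty$, so by Fubini's theorem the set
\[
\Omega_0'=\bigl\{\psi=(k,w_{1:k},\theta_{1:k})\in\Omega' : P_\psi^\infty(G_k)=1\bigr\}
\]
has $\Pi_0(\Omega_0')=1$. This set is invariant under reordering of the components, so $\Pi_0'(\Omega_0')=1$ as well.

Now take $\phi_0\in\Omega_0'$, so that $y_{1:\infty}\in G_{k_0}$ almost surely, and let $\epsilon(n)=o(a_n)$. Since $na_n\le\sum_i a_i<\infty$, we have $n\epsilon(n)\to0$, and hence $(1-\epsilon(n))^n\to1$. On $G_{k_0}$, Lemma~\ref{lem:compare} applies for all large $n$ and gives
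\[
p_{\epsilon(n)}(T_n\ne k_0\mid y_{1:n})\le
\frac{p_0(T_n\ne k_0\mid y_{1:n})+4CR\,\epsilon(n)/a_n}{(1-\epsilon(n))^n}\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
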